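# Which Plane Arcs Occur in Length-Constrained Principal Curves?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kégl, Krzyżak, Linder, and Zeger proved that every distribution with finite second moments has a principal curve of any given length. For a density in the plane, such a curve is known to be injective and to have finite total curvature. We determine exactly what more can be said, away from the two endpoints, for bounded planar densities that are $O(\|x\|^{-q})$ for some $q>4$. An arc occurs in the interior of such a principal curve if and only if it is simple, has finite total curvature and no cusp, and satisfies one further inequality. Wherever the maximal function of its right turning is large, its left turning must be bounded by a multiple of the inverse square of that function, and vice versa. Every arc with these properties is itself the unique principal curve of a uniform distribution. For closed curves, the same conditions characterize the whole curve. In particular, a principal curve may have a dense set of corners, whereas the graph of $|z|-|z|^\alpha$ near the origin, $\alpha>1$, occurs only when $\alpha\ge4$.

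**Index Terms**—Principal curves, length constraint, regularity, inverse problem, average distance problem, maximal function.

## 1 INTRODUCTION

A principal curve summarizes a multivariate distribution by a curve, much as the first principal component summarizes it by a line. Hastie and Stuetzle [2] defined such curves through self-consistency and required them to be infinitely differentiable. Kégl, Krzyżak, Linder, and Zeger [1] (hereafter KKLZ) gave up smoothness in exchange for existence. They call $f$ a *principal curve of length $L$* for a random vector $X$ if it minimizes

$$\Delta(f)=E\min_t\|X-f(t)\|^2 \tag{1}$$

among all continuous curves of length at most $L$. Their Lemma 1 provides a minimizer whenever $E\|X\|^2<\infty$. Its compactness proof yields only a rectifiable curve, and KKLZ point out that the shape of this curve is unknown even for simple continuous distributions.

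Later work approached the shape from two sides. Delattre and Fischer [3] proved that a principal curve with positive loss has finite total curvature, satisfies an Euler–Lagrange equation, and is injective in the plane. Lu and Slepčev [4] had proved curvature and injectivity results for the penalized problem.

Examples come mostly from the related average distance problem [5], in which the competitors are connected sets. By comparing areas of neighborhoods, Tilli [6] showed that a $C^{1,1}$ arc is optimal for the uniform distribution on a thin tube around it. Basok, Cherkashin, and Teplitskaya [7] extended this to higher dimensions. The comparison requires that normals do not cross inside the tube, which fails at a corner. Stationary sets with corners were studied in [8]. Slepčev [9] constructed a minimizer with a corner for a smooth density, and Lu [10] constructed a minimizer whose set of corners is not closed.

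This leaves a wide gap. Finite total curvature is necessary, bounded curvature is sufficient, and to our knowledge only particular examples are known in between.

In this paper we close the gap in the plane, for bounded densities with a mild tail condition, except at the two endpoints of an open curve. Section 2 introduces an inequality that limits how closely left and right turns can be mixed. Theorem 1 shows that interior subarcs of principal curves satisfy it. Theorem 2 realizes every arc satisfying it as a unique, globally optimal principal curve. For these densities, therefore, no further property of interior subarcs can be added to the KKLZ existence lemma. Section 3 gives the construction and Section 4 gives examples. The longer proofs are in the appendices.

## 2 THE SHAPE OF PRINCIPAL CURVES WITH A LENGTH CONSTRAINT

We identify $\mathbb R^2$ with $\mathbb C$. Curves that differ by reparametrization or reversal are regarded as equal. A density $p$ on $\mathbb R^2$ is called *moderate* if

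$$p(x)\le p_0(1+\|x\|)^{-q}\quad\text{for some } p_0<\infty \text{ and } q>4.$$

Gaussian densities and bounded densities with compact support are moderate. Every moderate density has finite second moments.

**Definition 1.** *An injective unit speed curve $f:[0,L]\to\mathbb R^2$ is a proper arc if $f'=e^{i\varphi}$ almost everywhere, where $\varphi$ has bounded variation and all its jumps are smaller than $\pi$ in absolute value. Its curvature is the signed measure $\kappa=d\varphi$ on $(0,L)$, extended by zero to $\mathbb R$.*

Atoms of $\kappa$ are corners. A jump of size $\pi$ would be a cusp. In the Jordan decomposition $\kappa=\kappa_+-\kappa_-$, the two parts measure left and right turning. For $\sigma\in\{+,-\}$, let

$$M_\sigma(t)=\sup_{I\ni t}\frac{\kappa_\sigma(I)}{|I|}, \tag{2}$$

where $I$ runs over compact intervals of positive length $|I|$. This is the Hardy–Littlewood maximal function, and it is finite almost everywhere.

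**Definition 2.** *A proper arc is admissible if there is a constant $C\ge1$ such that, for both signs $\sigma$,*

$$\kappa_\sigma(A)\le C\int_A\frac{dt}{M_{-\sigma}(t)^2}\quad\text{for every Borel set } A\subset\{M_{-\sigma}>C\}. \tag{3}$$

Condition (3) is empty for an arc that turns in only one direction. In general it implies

$$\min\{\kappa_+(I),\kappa_-(I)\}\le C|I| \tag{4}$$

for every compact interval $I$. It also forces the opposite curvature to vanish quadratically at every corner.

**Theorem 1.** *Let $X$ have a moderate density, let $L>0$, and let $f$ be a principal curve of length $L$ for $X$, parametrized by arc length. Then $f$ is a proper arc, and its restriction to $[a,b]$ is admissible whenever $0<a<b<L$.*

The proof is given in Appendix A. The Euler–Lagrange equation says that every turn must be supported by mass on its convex side. A bounded density needs room to supply that mass, and a nearby turn in the opposite direction takes the room away.

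**Theorem 2.** *Let $f$ be an admissible arc of length $L$, and let $\eta>0$. There is a Borel set $U$ of positive area, lying within distance $\eta$ of $f$, such that $f$ is the unique principal curve of length $L$ for the uniform distribution on $U$.*

**Corollary 1.** *A plane curve occurs as a subarc, omitting both endpoints, of a principal curve of some moderate density if and only if it is an admissible arc.*

*Proof.* Necessity is Theorem 1. Conversely, prolong an admissible arc by two short tangent segments. The result is still injective and has the same curvature, so Theorem 2 applies to it. ∎

**Remark (Whole arcs).** Suppose that, near each endpoint of a proper arc, $\kappa$ either has one sign or has a bounded density. Near that endpoint, for each $\sigma$, either $\kappa_\sigma$ vanishes or $M_{-\sigma}$ is bounded. Since large values in (2) come only from short intervals, the arc is admissible as soon as its interior subarcs are. Such an arc is therefore a principal curve of a moderate density if and only if it is admissible.

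A *closed principal curve* minimizes (1) among closed curves of length at most $L$. Definitions 1 and 2 apply to Jordan curves, with $\kappa$ extended periodically. Here no exception is needed.

**Theorem 3.** *A closed plane curve of length $L>0$ is a closed principal curve of length $L$ for some moderate density if and only if it is an admissible Jordan curve. In that case it is the unique closed principal curve of length $L$ for the uniform distribution on a bounded Borel set.*

The proof is given in Appendix C.

## 3 THE CONSTRUCTION

We place mass near a proper arc $f$ so that the Euler–Lagrange equation holds, and show that $f$ is globally optimal once the mass is close enough. The letters $c$ and $C$ denote positive constants that may depend on $f$ and may change from line to line.

### 3.1 Normal Coordinates

Fill in the jumps of the graph of $\varphi$ and parametrize the completed graph as $(t(u),\theta(u))$, $0\le u\le\bar u$. We take $t$ and $\theta$ Lipschitz, with $t'\ge0$ and $t'+|\theta'|=1$. Let $\theta'_\pm$ be the positive and negative parts of $\theta'$. The map $t(\cdot)$ carries $\theta'_\sigma\,du$ to $\kappa_\sigma$ and $t'\,du$ to $dt$. A corner corresponds to an interval of values of $u$, which we call its *fan*.

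Put $T(u)=e^{i\theta(u)}$ and $N_\pm(u)=\mp iT(u)$. Then $N_\sigma$ points to the convex side of a turn of sign $\sigma$, and

$$-T'=\theta'_+N_++\theta'_-N_-. \tag{5}$$

The normal coordinates $\Psi_\sigma(u,\rho)=f(t(u))+\rho N_\sigma(u)$ have Jacobian $|J_\sigma|$, where

$$J_\sigma(u,\rho)=t'+\rho\,\theta'_\sigma-\rho\,\theta'_{-\sigma}. \tag{6}$$

All atoms of $|\kappa|$ are smaller than $\pi$, so there is an $\varepsilon_0>0$ such that

$$|\kappa|(I)+|I|<\pi\quad\text{for all intervals with } |I|\le\varepsilon_0. \tag{7}$$

**Lemma 1.** *There is a smooth, compactly supported $\Phi:\mathbb R^2\to\mathbb R$ such that $\langle\nabla\Phi(f(t(u))),T(u)\rangle\ge2$ for all $u$. In particular, $\|f(s)-f(t)\|\ge c|s-t|$.*

*Proof.* Fix $t_0$. By (7), there are a unit vector $e$ and $a,c>0$ with $\langle e,T(u)\rangle\ge c$ whenever $|t(u)-t_0|\le2a$. Take a smooth nondecreasing $\chi$ with $\chi'(0)>0$ that equals $0$ on $(-\infty,-ca/2]$ and $1$ on $[ca/2,\infty)$. The function $y\mapsto\chi(\langle e,y-f(t_0)\rangle)$ is $0$ near $f(t)$ if $a\le t_0-t\le2a$, and $1$ near $f(t)$ if $a\le t-t_0\le2a$.

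Since $f$ is injective, a partition of unity lets us keep this function near the subarc $|t-t_0|\le2a$ and continue it by $0$ near the earlier part of the arc and by $1$ near the later part. Its derivative at $f(t(u))$ in the direction $T(u)$ is then nonnegative for all $u$, and bounded away from zero for $t(u)$ near $t_0$. Add finitely many such functions and rescale. ∎

### 3.2 The Projection

Let

$$r_\sigma(t)=\frac1{1+M_{-\sigma}(t)}.$$

For $\eta>0$, the two *bands* are the sets

$$\{\Psi_\sigma(u,\rho):\ 0<u<\bar u,\ 0<\rho\le\eta\, r_\sigma(t(u))\},\qquad\sigma=\pm.$$

The *initial sector* consists of the points $f(0)+\rho N$, where $0<\rho\le\eta$ and the unit vector $N$ makes an angle at most $\pi/6$ with $-T(0)$. The *final sector* is defined in the same way from $f(L)$ and $T(\bar u)$.

**Lemma 2.** *For small $\eta$, each point of a band or a sector has its base point as its unique nearest point on $f$. The four sets are disjoint, and each point of a band has unique coordinates $(u,\rho)$.*

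*Proof.* For the point $f(t)+\rho N$, we must show that

$$2\rho\langle f(s)-f(t),N\rangle<\|f(s)-f(t)\|^2\quad\text{for } s\ne t.$$

Let $N=N_+(u)$. For almost every $v\in(t,t+\varepsilon_0)$ in the domain of $f$, (7) gives

$$\langle f'(v),N\rangle=\sin(\theta(u)-\varphi(v))\le\kappa_-([t,v])\le(v-t)M_-(t).$$

The symmetric bound holds for $v<t$. Integrating, and using the trivial bound when $|s-t|>\varepsilon_0$, we get $\langle f(s)-f(t),N\rangle\le C(s-t)^2/r_+(t)$. Lemma 1 now gives the required inequality for small $\eta$. The other band is symmetric. For a sector, the inner product is nonpositive when $s$ is near the endpoint, and the trivial bound applies elsewhere.

Thus a point determines $t$, $\rho$, and $N$. Since a fan has angle less than $\pi$, these determine $u$ and $\sigma$. ∎

We write a point of these four sets as $x=f(t(x))+\rho(x)N(x)$. On the band of sign $\sigma$ we also write $u(x)$ and $r(x)=r_\sigma(t(x))$.

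### 3.3 Loads

Fix a Borel function $\beta:[0,L]\to[0,1]$ and define measures on $[0,\bar u]$ by

$$F_\sigma(du)=\big(\theta'_\sigma+\beta(t(u))\,t'\big)\,du. \tag{8}$$

**Definition 3.** *A finite measure $\mu$ on the bands and sectors is an $\eta$-load if the measure $F(dx)=\rho(x)\mu(dx)$ has the following properties.*

1. *On the band of sign $\sigma$, the image of $F$ under $u(\cdot)$ is $F_\sigma$.*
2. *The integral $\int N\,dF$ equals $-T(0)$ over the initial sector and $T(\bar u)$ over the final sector.*

One may picture $f$ as a string of unit tension held by the forces $N\,dF$. The function $\beta$ adds forces that cancel in pairs, so that straight pieces also carry mass. By (5), the integral over band points satisfies

$$\int_{u_1<u(x)<u_2}N\,dF=T(u_1)-T(u_2). \tag{9}$$

In particular, the total force, sectors included, is zero.

**Theorem 4.** *Let $f$ be a proper arc of length $L$. Suppose that $|\kappa|+\beta\,dt$ gives positive mass to every open subinterval of $(0,L)$, and that*

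$$\sum_\sigma\int\frac{F_\sigma(du)}{r_\sigma(t(u))}<\infty. \tag{10}$$

*Then, for all sufficiently small $\eta$ and every $\eta$-load $\mu$, the arc $f$ is the unique principal curve of length $L$ for $\mu/\mu(\mathbb R^2)$.*

The proof is given in Appendix B. The stabilizing effect of short projection distances is familiar from the linear stability analysis of straight segments in [11]. The difficulty here is that a competing curve may meet the data in a different order. Its tension is then a rearranged sum of the forces, and the following lemma bounds every such sum locally. For forces of one sign, it rests on the identity behind Cauchy's perimeter formula. Multiplication in $\mathbb C$ combines the two signs.

**Lemma 3.** *Let $\tau\in\mathbb R$, and let $t(u_0)$ be the point of $[0,L]$ closest to $\tau$. Let $A$ be a Borel subset of the bands on which $|t(x)-\tau|\le\varepsilon_0/2$. For every load,*

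$$\Big\|T(u_0)-\int_A\operatorname{sgn}(u(x)-u_0)\,N\,dF\Big\|\le1+3\int_A\frac{|t(x)-\tau|}{r(x)}\,dF. \tag{11}$$

*Proof.* Rotate so that $\theta(u_0)=0$. Let $P$ denote the integral on the right of (11), and let $A_\sigma$ be the part of $A$ in the band of sign $\sigma$. If $x\in A_\sigma$ and $I$ is a compact interval containing $t(x)$, then

$$F_{-\sigma}(t^{-1}(I))\le\kappa_{-\sigma}(I)+|I|\le|I|/r(x). \tag{12}$$

This also holds when $I$ is a single point, because $r(x)>0$.

Put $K_\sigma(u)=\int_{u_0}^u dF_\sigma$, an oriented integral. Then $\theta=K_+-K_-$. On $A_+$ we have

$$-\operatorname{sgn}(u-u_0)N=\operatorname{sgn}(u-u_0)\,ie^{i(K_+-K_-)}.$$

By (12), deleting $K_-$ changes this vector by at most $|t(x)-\tau|/r(x)$. Delete $K_+$ on $A_-$ in the same way. The vector in (11) is then within distance $P$ of $1+z_++z_-$, where

$$z_+=\int_{A_+}\operatorname{sgn}(K_+)\,ie^{iK_+}\,dF,\qquad \overline{z_-}=\int_{A_-}\operatorname{sgn}(K_-)\,ie^{iK_-}\,dF.$$

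The map $K_+$ carries $F_+$ to Lebesgue measure. By (7), its values on $A_+$ lie in an interval of length less than $\pi$ containing $0$. Add $\pi$ to the negative values. This absorbs the sign and creates no overlap. Hence $z_+=\int_0^\pi a(v)\,ie^{iv}dv$ for some function $0\le a\le1$, and

$$1+z_+=\int_0^\pi\big(a(v)-\tfrac12\big)\,ie^{iv}\,dv.$$

The component of this vector in any direction is at most $\frac12\int_0^\pi|\cos v|\,dv=1$. So $|1+z_+|\le1$, and likewise $|1+z_-|\le1$. Therefore

$$|1+z_++z_-|=|(1+z_+)(1+z_-)-z_+z_-|\le1+F(A_+)F(A_-).$$

Split the pairs in $A_+\times A_-$ according to which member has $t(x)$ farther from $\tau$. Apply (12) to that member and the interval centered at $\tau$ with endpoint $t(x)$. This gives $F(A_+)F(A_-)\le2P$. ∎

### 3.4 A Uniform Load

*Proof of Theorem 2.* Take $\beta=\min(r_+,r_-)^2$, which is positive almost everywhere. By (3), for almost every $u$, either $r_\sigma\ge c$ or $\theta'_\sigma\le Cr_\sigma^2t'$. Hence there is a constant $C_1\ge1$ such that

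$$\theta'_\sigma+\beta t'\le C_1\big(r_\sigma^2\,t'+r_\sigma^3\,\theta'_\sigma\big). \tag{13}$$

This implies (10), so Theorem 4 applies. Decrease $\eta$ so that its conclusion holds and $\eta\le1/2$.

Where $M_{-\sigma}$ is finite, differentiation of (2) gives $\theta'_{-\sigma}\le M_{-\sigma}t'$ almost everywhere. Thus $J_\sigma\ge t'/2+\rho\,\theta'_\sigma$ for $0<\rho\le r_\sigma/2$. With $\lambda=\eta^3/(4C_1)$, we obtain from (13)

$$\int_0^{\eta r_\sigma}\rho J_\sigma\,d\rho\ \ge\ \frac{\eta^3}4\big(r_\sigma^2t'+r_\sigma^3\theta'_\sigma\big)\ \ge\ \lambda(\theta'_\sigma+\beta t').$$

Let $w_\sigma(u)\le\eta r_\sigma$ be the least $w\ge0$ for which $\int_0^w\rho J_\sigma\,d\rho=\lambda(\theta'_\sigma+\beta t')$. Set $w_\sigma=0$ on the exceptional null set.

Let $U$ consist of the points $\Psi_\sigma(u,\rho)$ with $0<u<\bar u$ and $0<\rho<w_\sigma(u)$, together with the two sectors cut off at radius $(3\lambda)^{1/3}\le\eta$. By Lemma 2 and the area formula, $\lambda^{-1}$ times Lebesgue measure on $U$ has the first property of an $\eta$-load. It has the second because $\int_{-\pi/6}^{\pi/6}\cos v\,dv=1$. Theorem 4 completes the proof. ∎

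## 4 EXAMPLES

### 4.1 Shapes That Occur

Every injective unit speed $C^{1,1}$ curve is admissible, because both maximal functions are bounded. Every injective polygonal line is admissible too: take $C$ larger than the finitely many values of $M_{-\sigma}$ at corners of sign $\sigma$. So each simple planar polygonal line is the unique principal curve of a uniform distribution.

The graph of any Lipschitz convex function on a compact interval is admissible, because $\kappa_-=0$. Consequently, *every* nonnegative measure on $(0,L)$ of mass less than $\pi$ is the curvature of the unique principal curve of some uniform distribution. The corners may be dense, and the curvature may be purely singular and continuous.

### 4.2 Shapes That Do Not Occur

Consider the graph of $|z|-|z|^\alpha$ over a small interval around $0$, where $\alpha>1$. It has a left corner at the origin, so $M_+$ is of order $1/|z|$. The density of $\kappa_-$ is of order $|z|^{\alpha-2}$. Condition (3) therefore holds exactly when $\alpha\ge4$. For example, the two parabolic arcs $|z|-z^2$ are not part of a principal curve of any moderate density, at any length.

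For $1<\alpha<2$, the graphs of $|z|^\alpha$ and $\operatorname{sgn}(z)|z|^\alpha$ have the same unsigned curvature $|\kappa|$. The first is admissible, while the second violates (4). Hence no condition on $|\kappa|$ alone can describe the arcs in Corollary 1.

### 4.3 Smooth and Unbounded Densities

Smoothness of the density does not remove singular curvature.

**Corollary 2.** *There are a compactly supported $C^\infty$ density on $\mathbb R^2$ and a length $L$ for which the principal curve is unique, has infinitely many corners, and has curvature with a nonzero singular continuous part.*

*Proof.* Let $Z$ be the union of a Cantor set of positive measure in $(0,1/2)$ and a sequence of disjoint nondegenerate closed intervals in $(1/2,1)$ converging to a point of $(1/2,1)$, that point included. Choose a smooth $a:[0,1]\to[0,1]$ that is positive on $(0,1)$, vanishes to infinite order at both ends, and equals $1$ exactly on $Z$.

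The equations $\theta'=a$ and $t'=1-a$ define a convex proper arc. The intervals in $Z$ become corners. The Cantor set is mapped injectively onto a null set and contributes singular continuous curvature.

Take $\beta=0$. Then $F_-=0$ and $r_+=1$, so Theorem 4 applies. Let $\chi\ge0$ be smooth, compactly supported in $(0,\eta)$, and of integral $1$. At the point $\Psi_+(u,\rho)$, give $\mu$ the density

$$\frac{\chi(\rho)\,a(u)}{\rho\,\big(1-a(u)+\rho\,a(u)\big)}.$$

The map $\Psi_+$ is smooth and injective with nonzero Jacobian, so this density is smooth when extended by zero. In each sector add a smooth bump, symmetric about the axis and scaled to have the required resultant. The result is an $\eta$-load. ∎

Boundedness, on the other hand, cannot be dropped from Theorem 1. Suppose only that a proper arc satisfies

$$\int M_-\,d\kappa_++\int M_+\,d\kappa_-<\infty. \tag{14}$$

Take $\beta$ as in Section 3.4, so that (10) holds. On each normal segment of the bands, use the constant density that gives the moment prescribed by (8), and use a suitable constant density on the sectors. Since $J_\sigma$ is affine and nonnegative in $\rho$, the mass on a segment is at most $3/(\eta r_\sigma)$ times its moment. The total mass is therefore finite, and Theorem 4 makes the arc the unique principal curve of a compactly supported density. The graph of $\operatorname{sgn}(z)|z|^{7/4}$ satisfies (14), although it is not admissible.

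## 5 CONCLUSION

For moderate densities in the plane, admissibility describes exactly the interior subarcs of principal curves, and it describes closed principal curves in their entirety. All these shapes already occur for uniform distributions.

Three questions remain open. We have not determined how unbounded curvature of mixed sign may accumulate at an endpoint of an open curve. For general densities, we have shown only that (14) is sufficient. Finally, both Lemma 3 and the separation argument in Appendix A are planar, and the problem in higher dimensions is not addressed here.

## APPENDIX A

We use the following result of Delattre and Fischer [3, Theorem 3.1 and Section 4 of the arXiv version], restated for unit speed.

*Let $E\|X\|^2<\infty$, and let $f$ be an open or closed principal curve of length $L>0$ with $\Delta(f)>0$. Then $f$ has length $L$, its one-sided derivatives are unit vectors, and $f''$ is a finite measure. There are $\lambda>0$ and a random parameter $\hat t$, with $f(\hat t)$ a nearest point of $f$ to $X$, such that*

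$$E\langle X-f(\hat t),v(\hat t)\rangle=-\lambda\int\langle v(t),f''(dt)\rangle \tag{A.1}$$

*for every bounded Borel function $v$ vanishing at $0$ and $L$. In the plane, $f$ is injective (on $[0,L)$ if it is closed).*

**Proof of Theorem 1.** Since $X$ has a density, $\Delta(f)>0$ and this result applies. The tangent angle has bounded variation, with jumps in $[-\pi,\pi]$. Introduce $t(u)$, $\theta(u)$, and $\Psi_\sigma$ as in Section 3.1, choosing either sign at the finitely many possible cusps. In this appendix, constants may also depend on $p$, $a$, and $b$.

Let $R_\sigma(u)$ be the supremum of those $\rho\ge0$ for which $f(t(u))$ is a nearest point of $f$ to $\Psi_\sigma(u,\rho)$. For $\rho\le R_\sigma(u)$, the open disc with center $\Psi_\sigma(u,\rho)$ and radius $\rho$ misses $f$. Equivalently,

$$2\rho\,\langle f(s)-f(t(u)),N_\sigma(u)\rangle\le\|f(s)-f(t(u))\|^2\quad\text{for all } s. \tag{A.2}$$

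Away from corners we also regard $R_\sigma$ as a function of $t$. Choose $r_0>0$ with $p_0r_0^3/3\le\lambda/\pi$, and let $G_\sigma$ be the closed set $\{u:R_\sigma(u)\ge r_0\}$. Put $G_\sigma(A)=G_\sigma\cap t^{-1}(A)$.

**Room Needed for Turning.** We claim that every Borel set $A\subset(0,L)$ containing no cusp satisfies

$$\kappa_\sigma(A)\le C\int_A\min(R_\sigma,1)^2\,dt+C\int_{G_\sigma(A)}\theta'_\sigma\,du. \tag{A.3}$$

Take $\sigma=+$. By the Hahn decomposition, we may assume $\kappa_-(A)=0$. In (A.1), let $v=-ie^{i\bar\varphi}\,1_A$, where $\bar\varphi$ is the mean of the one-sided limits of $\varphi$. A corner of angle $\gamma$ contributes $2\lambda\sin(\gamma/2)\ge2\lambda\gamma/\pi$ to the right side. That side is thus at least $(2\lambda/\pi)\kappa_+(A)$.

By the first-order conditions for a nearest point, positive contributions to the left side come only from points $\Psi_+(u,\rho)$ with $t(u)\in A$ and $\rho\le R_+(u)$. The area formula gives

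$$\frac{2\lambda}\pi\kappa_+(A)\le\int_{t^{-1}(A)}\int_0^{R_+(u)}\rho\,p(\Psi_+(u,\rho))\,(t'+\rho\,\theta'_+)\,d\rho\,du.$$

Because $p$ is moderate, the coefficient of $t'$ after the inner integration is at most $C\min(R_+,1)^2$. The coefficient of $\theta'_+$ is bounded everywhere and is at most $\lambda/\pi$ outside $G_+$. Absorbing the latter part into the left side proves (A.3).

**Absence of Cusps.** Suppose $f$ has a cusp. Near it, the two branches are graphs $y_1(z)<y_2(z)$ over a common tangent ray $z>0$, with slopes tending to zero as $z\to0$. The inequality is strict by injectivity. Put $h=y_2-y_1$, so that $h(0)=h'(0+)=0$.

For small $z$, a normal ray pointing from either branch into the gap meets the other branch within distance $2h(z)$. The corresponding $R_\sigma$ is therefore at most $2h(z)<r_0$. These normals lie on the convex side of the positive part of $y_2''$ and of the negative part of $y_1''$. So (A.3) yields $h''\le Ch^2\,dz$ as measures.

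Integrating twice, $H(z)=\max_{[0,z]}h$ satisfies $H(z)\le Cz^2H(z)^2$. This is impossible for small $z$, since $H(z)>0$. Hence $f$ is a proper arc.

**Intervals with Room on Both Sides.** Every point of $(0,L)$ lies in the interior of a compact interval $J$ with the following property. On a slightly larger interval, after a rotation, $|\theta|\le\pi/2-c$, and $f$ is the graph of a Lipschitz function. Let $I\subset J$ be a compact interval, and write $\ell=|I|$ and $k=|\kappa|(I)$. We claim that

$$G_+(I)\ne\emptyset\ \text{ and }\ G_-(I)\ne\emptyset\quad\Longrightarrow\quad k\le C\ell. \tag{A.4}$$

Choose $0<r_1\le r_0$ so small that discs of radius $r_1$ touching $f(J)$ lie in the vertical strip of the larger graph. Let $u\in G_+(I)$ and $v\in G_-(I)$. The open disc of radius $r_1$ centered at $\Psi_+(u,r_1)$ misses the graph and contains points directly below $f(t(u))$. It thus lies below the graph. Similarly, the disc centered at $\Psi_-(v,r_1)$ lies above it. The centers are therefore at least $2r_1$ apart.

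The chord between $f(t(u))$ and $f(t(v))$ has length at most $\ell$, and its component along either normal is at most $\ell k$ in absolute value. Expanding the squared distance between the centers gives

$$r_1^2\|T(u)-T(v)\|^2\le\ell^2+4r_1\ell k.$$

It follows that the oscillation of $\theta$ on each $G_\sigma(I)$ is at most $C\sqrt{\ell^2+\ell k}$.

Next let $u<v$ both belong to $G_+(I)$, with $t(u)<t(v)$. Write their chord as $de^{i\gamma}$, with $d>0$ and $|\gamma|\le\pi/2-c$. By (A.2), both $\sin(\theta(u)-\gamma)$ and $\sin(\gamma-\theta(v))$ are at most $d/(2r_0)$. Hence

$$\theta(u)-\theta(v)\le C\,(t(v)-t(u)).$$

This remains true when $t(u)=t(v)$, because $R_+=0$ on the fan of a right corner. So $\theta+Ct$ is nondecreasing on the closed set $G_+(I)$. Its linear interpolation across the gaps is nondecreasing and Lipschitz, with derivative at least $\theta'_+$ almost everywhere on $G_+(I)$. Therefore

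$$\int_{G_+(I)}\theta'_+\,du\le C\sqrt{\ell^2+\ell k}.$$

The same bound holds for the other sign. Now (A.3) gives $k\le C\sqrt{\ell^2+\ell k}$, which proves (A.4).

**The Maximal Function.** Cover $[a,b]$ by the interiors of finitely many intervals $J$. Let $M_-$ be the maximal function of the subarc, and let $E=\{t\in(a,b):M_-(t)>C_*\}$, where $C_*$ is large.

Take $t\in E$ and $C_*<m<M_-(t)$. There is an interval $I=[t_1,t_2]\ni t$ of length $\ell>0$ with $\kappa_-(I)\ge m\ell$. Since $\ell\le\kappa_-(\mathbb R)/C_*$, the interval $I^*=[t_1-\ell,t_2+\ell]$ lies in one of the intervals $J$. For large $C_*$, (A.3) shows that $G_-(I^*)\ne\emptyset$. Then (A.4) shows that $G_+(I^*)=\emptyset$, and (A.3) gives $\kappa_+(I^*)\le C\ell$. In particular, $G_+(E)=\emptyset$.

Suppose that $t$ is not a corner. By symmetry, assume $\kappa_-([t,t_2])\ge m\ell/2$. The difference $\varphi(t)-\varphi(s)$ is at least $-C\ell$ on $(t,t_2)$ and at least $m\ell/4$ on $(t_2,t_2+\ell)$. It never exceeds $\pi-2c$. For large $C_*$ it follows that

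$$\langle f(t_2+\ell)-f(t),N_+\rangle=\int_t^{t_2+\ell}\sin(\varphi(t)-\varphi(s))\,ds\ge c\,m\ell^2.$$

By (A.2), $R_+(t)\le C/m$. Letting $m$ increase to $M_-(t)$, we find that $R_+\le C/M_-$ almost everywhere on $E$. For $A\subset E$, inequality (A.3) is now (3) with $\sigma=+$, after enlarging the constant. The other sign is symmetric. ∎

## APPENDIX B

**Proof of Theorem 4.** Suppose the theorem fails. Then there is a sequence $\eta\to0$ with $\eta$-loads $\mu$ and principal curves $g$ different from $f$. (Principal curves exist by [1, Lemma 1].) Parametrize each $g$ on $[0,L]$ with $\|g'\|\le1$. We suppress the index of the sequence. Constants do not depend on it, and $o(1)$ terms are uniform in the other variables.

Let $s(x)$ be the largest parameter of a nearest point of $g$ to $x$, and put

$$V(x)=g(s(x))-f(t(x)),\qquad D(x)=\|V(x)\|.$$

Since $\|x-g(s(x))\|^2-\rho^2=D^2-2\rho\langle V,N\rangle$, the inequality $\Delta(g)\le\Delta(f)$ reads

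$$\int D^2\,d\mu\le2\int\langle V,N\rangle\,dF. \tag{B.1}$$

We shall bound the right side by $C\eta\int D^2\,d\mu$.

**Convergence of the Competitors.** First, a 1-Lipschitz curve $\gamma$ on $[0,L]$ whose range contains that of $f$ must be $f$ or its reversal. It cannot leave the arc, since a parameter set of measure less than $L$ cannot cover an arc of length $L$. The map $f^{-1}\circ\gamma$ is thus continuous and onto $[0,L]$. It is 1-Lipschitz because $\gamma([s,s'])$ covers the subarc between $\gamma(s)$ and $\gamma(s')$. Hence it is an isometry.

The total mass of $F$ is bounded, and $F\le\eta\mu$. By (B.1) and the Cauchy–Schwarz inequality, $\int D^2\,dF\le C\eta^2$. On the bands, the image of $F$ under $t(\cdot)$ is the fixed measure $|\kappa|+2\beta\,dt$, which has full support. So the curves $g$ are uniformly bounded, and every uniform limit covers $f$. After passing to a subsequence and reversing if necessary, $g\to f$ uniformly. The derivatives converge weakly and $\|g'\|\le1=\|f'\|$, so $g'\to f'$ in $L^2$. Moreover, $D\le2\eta+\|g-f\|_\infty$. By Lemma 1,

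$$D(x)=o(1),\qquad s(x)-t(x)=o(1). \tag{B.2}$$

**The Tension.** Define

$$Q(s)=\int_{s(x)>s}N\,dF.$$

The total force is zero, so Fubini's theorem gives $\int\langle g(s(x)),N\rangle\,dF=\int_0^L\langle Q,g'\rangle\,ds$. The same calculation with $f$ and $t(x)$, using (9), gives $\int\langle f(t(x)),N\rangle\,dF=L$. Thus

$$\int\langle V,N\rangle\,dF=\int_0^L\big(\langle Q,g'\rangle-1\big)\,ds. \tag{B.3}$$

With $\Phi$ from Lemma 1, let $B$ be the set of $s$ at which $g$ is differentiable and $\langle\nabla\Phi(g(s)),g'(s)\rangle<1$. Let $b$ be its Lebesgue measure. The $L^2$ convergence gives $b=o(1)$, and

$$\Phi(g(s'))-\Phi(g(s))\ge s'-s-Cb\quad\text{for } s\le s'. \tag{B.4}$$

**The Bound on $B$.** We claim that there is a $c>0$ such that, far enough along the sequence,

$$\langle Q(s),g'(s)\rangle\le1-c\quad\text{for all } s\in B. \tag{B.5}$$

Otherwise, along a subsequence, there are points $s\in B$ with $s\to t_0$, $g'(s)\to e$, and $Q(s)\to Q_0$, where

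$$\|e\|\le1,\qquad\langle Q_0,e\rangle\ge1,\qquad\langle\nabla\Phi(f(t_0)),e\rangle\le1.$$

It suffices to show that $e=T(u)$ for some $u$ with $t(u)=t_0$, since this contradicts Lemma 1. By (B.2), up to an error tending to zero, $Q(s)$ consists of all forces with $t(x)>t_0$ and some of those with $t(x)=t_0$.

Let $0<t_0<L$. Consider $v(u)=\langle T(u),e\rangle$ on the fan of $t_0$, which may be a single point. Call its first and last values $v_0$ and $v_1$. By (9), $\langle Q_0,e\rangle$ is at most $v_1$ plus the total decrease of $v$ along the fan. The function $v$ is a sinusoid on an interval shorter than $\pi$. If it has a strict interior minimum, the bound equals $v_0+v_1+\|e\|$, which is less than $1$ because $v_0+v_1<0$. Otherwise the bound equals $\max v$. Then $\max v\ge1$ forces $e=T(u)$ for some $u$ in the fan.

Let $t_0$ be an endpoint, and rotate so that the tangent there is $1$. The vector $Q_0$ is a limit of partial resultants of forces that lie within angle $\pi/6$ of $1$ and add up to $1$. (At $t_0=0$, use the negatives of the omitted forces of the initial sector.) Hence $Q_0$ lies in the rhombus with vertices $0$, $1$, and $\frac12\pm\frac{i}{2\sqrt3}$. The only point of this rhombus with norm at least $1$ is $1$. So $e=1$, and (B.5) is proved.

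**The Bound on $\|Q\|$.** Extend $h=\Phi\circ f$ to $\mathbb R$ with slope $2$, and put $\tau(s)=h^{-1}(\Phi(g(s)))$. Then $\tau(s)-s=o(1)$. Let $u_0=u_0(s)$ be the least $u$ for which $t(u)$ is the point of $[0,L]$ closest to $\tau(s)$. Let $A_s$ be the set of band points that are out of order at $s$:

$$A_s=\{u(x)<u_0,\ s(x)>s\}\cup\{u(x)>u_0,\ s(x)\le s\}.$$

By (9),

$$Q(s)=S(s)+\zeta(s),\qquad S(s)=T(u_0)-\int_{A_s}\operatorname{sgn}(u(x)-u_0)\,N\,dF. \tag{B.6}$$

Here $\zeta(s)$ is the force of the initial sector with $s(x)>s$, minus the force of the final sector with $s(x)\le s$.

If $x$ belongs to the first part of $A_s$, then $t(x)\le\tau(s)$, and (B.4) gives

$$\big(s(x)-s\big)+\big(h(\tau(s))-h(t(x))\big)\le\Phi(g(s(x)))-\Phi(f(t(x)))+Cb.$$

Both terms on the left are nonnegative. The second part of $A_s$ is symmetric. Since $h'\ge2$ and $\Phi$ is Lipschitz,

$$|s(x)-s|+|t(x)-\tau(s)|\le C\,(D(x)+b)\quad\text{for } x\in A_s. \tag{B.7}$$

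The right side is $o(1)$, so Lemma 3 applies to $S(s)$.

By (B.2), $\zeta(s)$ vanishes unless $s$ is within $o(1)$ of an endpoint. In that case, rotate so that the tangent at the endpoint is $1$. Then $S(s)=1+o(1)$, because the band forces have no atom there. Also $\operatorname{Re}\zeta=-\ell$ and $|\zeta|\le2\ell/\sqrt3$ for some $\ell\in[0,1]$. Hence

$$\|S+\zeta\|^2-\|S\|^2\le-2\ell+o(1)\,\ell+\tfrac43\ell^2\le0.$$

For every $s$, we therefore have

$$\|Q(s)\|\le1+3\int_{A_s}\frac{|t(x)-\tau(s)|}{r(x)}\,dF. \tag{B.8}$$

**Combining the Bounds.** In (B.3), use (B.5) on $B$ and (B.8) elsewhere. By (B.7), a given $x$ belongs to $A_s$ only for a set of $s$ of measure at most $C(D(x)+b)$. Fubini's theorem gives

$$\int\langle V,N\rangle\,dF\ \le\ -cb+C\int_{\text{bands}}\frac{(D+b)^2}{r}\,dF\ \le\ -cb+Cb^2+C\eta\int D^2\,d\mu.$$

The last step uses (10) and $\rho\le\eta r$. Since $b\to0$, the sum $-cb+Cb^2$ is eventually nonpositive. Then (B.1) forces $D=0$ $\mu$-almost everywhere once $\eta$ is small. The range of $g$ thus contains a dense subset of the arc, and hence the whole arc. By the first step, $g$ is $f$ or its reversal, a contradiction. ∎

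## APPENDIX C

**Proof of Theorem 3.** Closed principal curves exist by the compactness argument of [1], as noted in [3].

The result quoted in Appendix A covers closed curves, with any choice of base point. The proofs of (A.3), of the absence of cusps, and of (A.4) are local. They therefore apply near every point of the curve. Cover the whole curve by finitely many intervals $J$. The last step of Appendix A then gives (3), which proves necessity.

For sufficiency, omit the sectors. The total force is still zero, by (9). The construction of Section 3.4 and the proofs of Lemmas 2 and 3 are unchanged, with parameter distances measured around the curve. Appendix B requires three adjustments.

1. In the first step, $f^{-1}\circ\gamma$ is a 1-Lipschitz map of the circle $\mathbb R/L\mathbb Z$ onto itself. Its degree is nonzero, since otherwise its image would have length at most $L/2$. It is thus an isometry. After a shift or reflection of the parameter, $g\to f$. Lift all parameters periodically to $\mathbb R$, in such a way that (B.2) holds.

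2. Read each step function in the proof of Lemma 1 modulo $1$. It is then well defined near the closed curve, and so is the sum. Lift the sum along $f$ and along $g$, using the same local branches, and rescale. Appendix B uses only the gradient of $\Phi$, its increments along these curves, and its differences between nearby points. So (B.4) and (B.7) hold for the lifts.

3. Define $Q(s)$ to be $S(s)$ in (B.6). By (9), this vector does not change if $u_0$ is replaced by any other value, both there and in $A_s$. Choosing $t(u_0)=s$ and applying Fubini's theorem over one period gives

$$\int_0^L\langle Q,g'\rangle\,ds=\int_0^L\langle f',g'\rangle\,ds+\int\langle g(s(x))-g(t(x)),N\rangle\,dF.$$

By (5) and integration by parts, the first term on the right equals $\int\langle g(t(x)),N\rangle\,dF$. Hence (B.3) holds. The rest of Appendix B applies with $\zeta=0$ and without the endpoint case. ∎
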